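# Approximate Factorizations of the Critical Two-Dimensional Ising Ferromagnet Need Order $n^{1/8+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Factorized Distribution Algorithm replaces a Boltzmann distribution by a product of conditional distributions. On a two-dimensional grid with $n$ variables, exact factorizations condition on about $\sqrt n$ variables. We determine, up to logarithmic factors, how many an approximate factorization needs for the zero-field Ising ferromagnet on the square torus. The error is the Kullback–Leibler divergence $KL(p\|q)$ between the Boltzmann distribution $p$ and the factorization $q$. At every fixed noncritical temperature, $O(\log n)$ conditioning variables suffice. At the critical temperature, the least error with $k$ conditioning variables, over all orderings and conditioning sets, is at most $Cn/k^8$. It is at least $cn/(k^8\log^9k)$ when $k\ge2$ and $k\log k\le cn^{1/8}$. Thus $n^{1/8+o(1)}$ conditioning variables are necessary and sufficient for bounded error at the critical temperature, and tables of polynomial size suffice exactly at the other temperatures.

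**Keywords**

graphical models, Bayesian networks, approximate factorization, Boltzmann distribution, estimation of distributions, Ising model, critical exponents

## 1. Introduction

An estimation of distribution algorithm fits a probability model to selected points and samples the next population from it. Under Boltzmann selection from a uniform start, the distribution to be fitted is

$$p_\beta(x)=\frac{e^{\beta f(x)}}{\sum_y e^{\beta f(y)}}, \tag{1}$$

where $f$ is the fitness function and $\beta$ grows with each generation. The Factorized Distribution Algorithm FDA of Mühlenbein, Mahnig and Ochoa (1999) represents (1) by a product of conditional marginal distributions. Its cost is exponential in the size of the conditioning sets.

That paper starts by asking whether a combination of marginal distributions, computable in polynomial time, can approximate the selected distribution well. Its factorization theorem gives an exact answer for additively decomposed functions with small sets and the running intersection property. The method stops at the Ising model on a grid, where exact factorizations need sets of about $\sqrt n$ variables. The authors use an approximate factorization there and leave the theory of such approximations open. We study the resulting question: *How large must the conditioning sets on a grid be, if a small error is allowed and the ordering and the sets are chosen optimally?*

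We answer it for the Ising ferromagnet on the torus. Away from the critical temperature, logarithmic sets suffice. At the critical temperature the answer is $n^{1/8+o(1)}$. So approximation lowers the exponent from $1/2$ to $1/8$, and no further. In particular, even for this simple function, no factorization with tables of polynomial size follows (1) through all temperatures.

The two bounds have different proofs. For the lower bound we show that an accurate factorization with small sets forces a central limit theorem for the sum of the variables in a block. The critical model violates this theorem. For the upper bound we show that revealing a random fraction $\rho$ of the variables cuts off the critical correlations at distance $\rho^{-4/7}$.

Section 2 gives the definitions and discusses earlier work. Section 3 states the main theorems, and Section 4 collects the tools. Section 5 treats noncritical temperatures. The lower bound is proven in Section 6 and the upper bound in Section 7. Section 8 derives the consequences for the population size.

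## 2. Approximate Factorizations

Let $V=(\mathbb Z/L\mathbb Z)^2$ with $L\ge9$, and let $n=L^2$. For $x\in\{-1,1\}^V$ put

$$f(x)=\sum_{\{u,w\}\text{ adjacent}}x_ux_w .$$

We write $p=p_\beta$. The critical value is $\beta_c=\frac12\log(1+\sqrt2)$.

**Definition:** *A factorization of order $k$ consists of an ordering $v_1,\dots,v_n$ of $V$ and a distribution*

$$q(x)=\prod_{t=1}^n q_t(x_{v_t}\mid x_{P_t}),\qquad P_t\subseteq\{v_1,\dots,v_{t-1}\},\quad |P_t|\le k. \tag{2}$$

*Its size is $\sum_t2^{|P_t|}$. Its error is $KL(p\|q)=\sum_xp(x)\log(p(x)/q(x))$.*

No running intersection property is required. An FDA factorization with sets of at most $k+1$ variables has order $k$.

Our lower bound covers a wider class. In a *tree factorization of depth $k$*, each $q_t$ is evaluated by a decision tree that reads at most $k$ earlier variables. The variable read next may depend on the values already read.

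The earlier work closest to ours falls into four groups.

- **Evolutionary algorithms.** Gao and Culberson (2005) prove space lower bounds for exact models of random additive functions. Mühlenbein and Höns (2005) construct approximate factorizations using relative entropy. Pelikan and Goldberg (2003) apply Bayesian networks with local decision structures to Ising systems experimentally.
- **Autoregressive models.** Biazzo, Wu and Carleo (2024) exploit sparse Ising interactions. Teoh and Melko (2024) and Biswal, Vuffray and Lokhov (2026) study the choice of ordering numerically. Liu et al. (2026) compute exact conditionals of planar models without tables.
- **Gaussian fields.** Conditioning on the nearest predecessors is due to Vecchia (1988). Guinness (2018) observed that random orderings work well. Schäfer, Katzfuss and Owhadi (2021) prove that polylogarithmic sets suffice for a class of Gaussian processes.
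- **Sparse reconstruction.** Galicza and Pete (2024) show that a sublattice with many more than $n^{1/8}$ sites determines the critical magnetization approximately. This is the same exponent as ours, but it concerns the prediction of one observable.

We know of no earlier lower bound for the critical model that covers all orderings. We also know of no earlier construction of order $n^{1/2-c}$ with bounded error.

## 3. The Main Theorems

Throughout, $c$ and $C$ denote positive constants whose values may change. They are absolute, except in Section 5, where they may depend on $\beta$.

**THEOREM 1 (NONCRITICAL TEMPERATURES)** *Fix $\beta>0$ with $\beta\ne\beta_c$. For all large $n$ there is a factorization of order at most $C_\beta\log n$ with error at most $1/n$.*

**THEOREM 2 (LOWER BOUND)** *There is $c>0$ with the following property. Let $k\ge2$, $k\log k\le cn^{1/8}$ and $|\beta-\beta_c|\le c(k\log k)^{-8}$. Then every factorization of order $k$, and every tree factorization of depth $k$, satisfies*

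$$KL(p\|q)\ge\frac{c\,n}{k^8\log^9k}.$$

The upper bound is attained by the following construction.

**Random nearest predecessors**

- **STEP 1:** Order the sites uniformly at random.
- **STEP 2:** Let $P_t$ consist of the $k$ predecessors nearest to $v_t$ in the maximum norm, with ties broken by a fixed rule. If there are fewer than $k$, take all of them.
- **STEP 3:** Set $q_t(x_{v_t}\mid x_{P_t})=p(x_{v_t}\mid x_{P_t})$.

**THEOREM 3 (UPPER BOUND)** *Let $\beta=\beta_c$ and $k\ge1$. The expected error of this construction is at most $Cn/k^8$.*

Theorems 2 and 3 together give the critical order.

**Corollary:** *Fix $\epsilon>0$ and let $n$ be large. The least order $k^*$ of a factorization of $p_{\beta_c}$ with error at most $\epsilon$ satisfies*

$$c_\epsilon\,n^{1/8}(\log n)^{-9/8}\le k^*\le C_\epsilon\,n^{1/8}.$$

**Remark:** A factorization of polynomial size has order $O(\log n)$. By Theorem 2 its error is at least $n/\mathrm{polylog}(n)$ on an interval around $\beta_c$ of length $1/\mathrm{polylog}(n)$. An annealing schedule with steps of size $n^{-c}$ cannot jump over this interval.

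## 4. Conditioning and Correlation Inequalities

Distances are taken in the maximum norm. Put $B_r(z)=\{u:|u-z|\le r\}$ and $\partial B_r(z)=\{u:|u-z|=r\}$. We omit the center when it is clear. Boxes carrying boundary conditions have radius at most $L/3$, so they can be viewed as boxes in the plane.

A *pinning* is a conditional distribution $\mu=p(\cdot\mid x_T)$ with $T\subseteq V$. Its moments are written $E_T$, $\mathrm{Var}_T$ and $\mathrm{Cov}_T$. Define

$$G(u,w)=E[x_ux_w],\qquad m(r)=E[x_v\mid x=+1\text{ outside }B_r(v)].$$

### 4.1. Results Used from the Literature

We use the standard properties of the Ising model and of its random-cluster (FK) representation (Grimmett 2006), together with the following results.

**(A) Monotonicity.** Under every pinning, increasing functions are positively correlated. If $g$ is increasing, then $E_Tg$ is increasing in $x_T$. For $v\notin T$ we have $\mathrm{Var}_T(x_v)\ge\gamma:=\cosh^{-2}(4\beta)$.

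**(B) Fields weaken correlations** (Ding, Song and Sun 2023, Theorem 1.1 and Corollary 1.3). Consider a ferromagnetic Ising model on any finite graph, with arbitrary external fields in $[-\infty,\infty]$. The covariance of two spins is at most their covariance at zero field. The difference between the means of a spin under plus and minus boundary conditions is also largest at zero field. Infinite fields are allowed, so both statements apply to pinnings.

**(C) Critical estimates** (Duminil-Copin, Hongler and Nolin 2011; Chelkak, Hongler and Izyurov 2015). At $\beta_c$ the following hold.

1. $m(r)\le C(1+r)^{-1/8}$.
2. In $B_{2r}$ with free boundary, any two spins of $B_r$ have correlation at least $cr^{-1/4}$.
3. Under any boundary conditions, the FK model has probability at least $c$ of containing no open crossing of the annulus $B_{2r}\setminus B_r$.

By Griffiths' inequality, the second estimate also bounds $G$ from below. Conditioning on the outside of two separated boxes of radius $r$ around $u$ and $w$ gives $G(u,w)\le m(r)^2$. Hence, at $\beta_c$, every pinning satisfies

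$$0\le\mathrm{Cov}_T(x_u,x_w)\le G(u,w)\le C(1+|u-w|)^{-1/4}. \tag{3}$$

**(D) Crossings** (Köhler-Schindler and Tassion 2023, Theorem 1). Consider a positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, and let $\ell$ be even. Suppose an $\ell\times4\ell$ rectangle is crossed in the short direction with probability at least $c$. Then it is crossed in the long direction with probability at least $c'>0$, where $c'$ depends only on $c$.

### 4.2. Three Elementary Formulas

Pinning one more site $u\notin T$ changes any expectation by

$$E_{T\cup\{u\}}g-E_Tg=\mathrm{Cov}_T(g,x_u)\,\eta,\qquad \eta=\frac{x_u-E_Tx_u}{\mathrm{Var}_T(x_u)}. \tag{4}$$

Here $E_T\eta=0$, $E_T\eta^2=1/\mathrm{Var}_T(x_u)$ and $|\eta|\le2/\gamma$.

Given a factorization, let $\mathcal F_t$ be generated by the first $t$ variables. Put $a_t=E[x_{v_t}\mid\mathcal F_{t-1}]$. Let $b_t$ be the conditional mean that $q_t$ assigns to $x_{v_t}$, and let $\varepsilon_t=E(a_t-b_t)^2$. The chain rule and Pinsker's inequality give the first bound below. The second holds when the $q_t$ are the true conditionals, by comparison with the $\chi^2$ divergence:

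$$\tfrac12\sum_t\varepsilon_t\le KL(p\|q)\le\gamma^{-1}\sum_t\varepsilon_t. \tag{5}$$

For true conditionals, $b_t$ is the best $L^2$ approximation of $a_t$ by a function of $x_{P_t}$.

Finally, for $v\notin T$ let $a^\pm$ be the mean of $x_v$ given $x_{T\cap B_R(v)}$ and given $x=\pm1$ outside $B_R(v)$. By (A) and (B),

$$a^-\le E_Tx_v\le a^+,\qquad a^-\le E_{T\cap B_R(v)}x_v\le a^+,\qquad a^+-a^-\le2m(R). \tag{6}$$

### 4.3. Two Copies

We use duplicated variables (Lebowitz 1974) in their percolation form, as in Aizenman, Harel and Peled (2020).

Let $\sigma,\sigma'$ be independent samples from a pinning $\mu$. Give each edge an independent coin with success probability $1-e^{-4\beta}$. The edge $\{u,w\}$ is *open* if its coin succeeds and $\sigma_u=\sigma_w=-\sigma'_u=-\sigma'_w$. The open edges split the set $\{\sigma\ne\sigma'\}$ into clusters.

Write $u\leftrightarrow w$ if $u$ and $w$ lie in one cluster. Write $u\overset{+}{\leftrightarrow}w$ if this cluster is *positive*, meaning that $\sigma=+1$ on it. The joint law is denoted by $\mathbf P_\mu$, with expectation $\mathbf E_\mu$.

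Given $\sigma+\sigma'$, the restriction of $\sigma$ to $\{\sigma\ne\sigma'\}$ is a zero-field Ising model at inverse temperature $2\beta$. The open edges are its FK representation. So, given $\sigma+\sigma'$ and the open edges, *the signs of the clusters are independent and fair*. In particular,

$$\mathrm{Cov}_\mu(x_u,x_w)=\tfrac12\mathbf E_\mu[(\sigma_u-\sigma'_u)(\sigma_w-\sigma'_w)]=2\mathbf P_\mu(u\leftrightarrow w). \tag{7}$$

Positive connections are increasing in $\sigma$, in $-\sigma'$ and in the coins. By (A) they are positively associated.

## 5. Factorization Away from the Critical Temperature

**Proof of Theorem 1:** Order the sites row by row, and take $T$ in (6) to be the set of predecessors of $v=v_t$. By the Markov property, $a^\pm$ depend only on those pinned sites of $B_R(v)$ that have an unpinned neighbor. These lie in the first row, the previous row or the current row. So there are at most $3(2R+1)$ of them, and we put them into $P_t$.

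For $\beta<\beta_c$ we have $m(R)\le Ce^{-cR}$ (Aizenman, Barsky and Fernández 1987). The claim follows from (5) and (6) with $R=\lceil C\log n\rceil$.

Now let $\beta>\beta_c$. Apply the same estimate to the dual FK model. It shows that a given face is joined to distance $d$ by a dual path with probability at most $Ce^{-cd}$, whatever the states of the more distant edges. Let $\mathcal G$ be the event that no dual path has diameter $d$ or more. Then $P(\mathcal G^c)\le Cne^{-cd}$.

On $\mathcal G$, every $2d\times8d$ rectangle has an FK crossing in the long direction. All these crossings belong to one cluster, whose spin we call $\omega$. Put $R=4d$. This cluster contains a circuit around every site $z$ inside $B_R(z)$. It therefore contains every site that is FK-connected to distance $R$.

Choose sites $z_1,\dots,z_J$ in the first row at mutual distances greater than $7R$. Move them to the front of the ordering, and add each of them to all later sets $P_t$. Let $\hat\omega$ be their majority value.

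Given the edges outside $B_{3R}(z_j)$, the site $z_j$ is FK-connected to distance $R$ with probability at least $c$. To see this, choose a constant $i_0$ such that the exponential bound, summed over the distances $i\ge i_0$ at which a surrounding dual circuit can cross the horizontal axis, is at most $1/2$. Then require all edges of $B_{i_0}(z_j)$ to be open, and use positive association.

The number of connected sites $z_j$ therefore dominates a binomial variable with parameters $J$ and $c$. On $\mathcal G$ these sites have spin $\omega$. The others lie in distinct clusters and have independent fair spins. Hoeffding's inequality gives $P(\mathcal G,\ \hat\omega\ne\omega)\le Ce^{-cJ}$.

Let $H^\pm$ be the event that a circuit of spins $\pm1$ in $B_R(v)$ surrounds $v$. On $H^+$, condition on the outermost such circuit and on the spins outside it. By (A), the conditional mean of $x_v$ is then at least $a^+$. Together with (6), this gives

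$$|a_t-a^+|\le2P(H^+\text{ fails}\mid\mathcal F_{t-1}).$$

The same holds with minus signs. For $t>J$ the value $\hat\omega$ is $\mathcal F_{t-1}$-measurable, so

$$E|a_t-a^{\hat\omega}|\le2P(H^{\hat\omega}\text{ fails})\le Cne^{-cd}+Ce^{-cJ}.$$

The quantity $a^{\hat\omega}$ is a function of $x_{P_t}$, and the first $J$ factors are exact. Take $d=J=\lceil C\log n\rceil$ and apply (5). □

## 6. The Lower Bound

Fix a tree factorization of depth $k$, a site $z$, and integers $K,r$ with

$$2\le K\le r,\qquad Kr\le L/3,\qquad|\beta-\beta_c|\le(Kr)^{-2}. \tag{8}$$

Put $\Lambda=B_{Kr}(z)$, so that $|\Lambda|\le9r^4$. In this section $r$ exceeds a large constant.

On a box of radius at most $Kr$, the FK measures at $\beta$ and $\beta_c$ have a density ratio bounded above and below by constants. So the first two estimates of (C) remain valid in such boxes. Also (3) remains valid with $|u-w|$ replaced by $\min(|u-w|,r)$. Hence, for all $u,y$ and $1\le\ell\le r$,

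$$\sum_{w\in B_\ell(y)}G(u,w)\le C\ell^{7/4}. \tag{9}$$

### 6.1. The Block Magnetization

Define

$$F=\frac1s\sum_{u\in B_r(z)}x_u,$$

where $s$ is chosen so that $EF^2=1$. By (C), $s\ge cr^{15/8}$. By (B) and (9), under any pinning and any additional fields,

$$0\le\mathrm{Cov}(F,x_u)\le\delta:=Cr^{-1/8},\qquad\mathrm{Var}(F)\le1. \tag{10}$$

The second derivative of $\log E_Te^{\lambda F}$ is such a variance. Therefore

$$E_Te^{\lambda(F-E_TF)}\le e^{\lambda^2/2}\quad\text{for all real }\lambda. \tag{11}$$

By (A) and (C) we also have

$$m_\Lambda:=E[F\mid x=+1\text{ outside }\Lambda]\le\frac{|B_r|}{s}\,m((K-1)r)\le CK^{-1/8}. \tag{12}$$

The critical magnetization is known to be non-Gaussian (Camia, Garban and Newman 2016). The following weak form suffices for us.

**LEMMA 1** *There is a constant $C_1$ such that $Ee^{\lambda F}\le\exp(C_1\lambda+\lambda^2/4)$ for all $\lambda\ge0$.*

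**Proof:** Tilt $p$ by $e^{\lambda F}$, and let $1\le\ell\le r$. The mean of $x_u$ increases if we impose plus spins outside $B_\ell(u)$. With this boundary condition the mean equals $m(\ell)$ at $\lambda=0$. By (B) and (9), its derivative in $\lambda$ is at most $C\ell^{7/4}/s$. Summing over $u\in B_r(z)$ gives

$$\frac{d}{d\lambda}\log Ee^{\lambda F}\le C(r/\ell)^{1/8}+C\lambda(\ell/r)^{7/4}.$$

Take $\ell$ to be a small fixed fraction of $r$, so that the last term is at most $\lambda/2$, and integrate. □

Now reveal the variables in the order of the factorization. Put

$$W_t=E[F\mid\mathcal F_t],\qquad e_t=\mathrm{Cov}(F,x_{v_t}\mid\mathcal F_{t-1}),\qquad h_t=\frac{e_t}{\sqrt{1-a_t^2}}.$$

By (4), the increment $W_t-W_{t-1}$ has conditional variance $h_t^2$ and absolute value at most $C\delta\le1$. Since $W_0=0$ and $W_n=F$, we have $\sum_tEh_t^2=1$.

### 6.2. Distant Variables

Whatever the ordering, the steps outside $\Lambda$ contribute little variance.

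**LEMMA 2** $\displaystyle\sum_{t:\,v_t\notin\Lambda}Eh_t^2\le CK^{-1/32}$.

**Proof:** Let $U_t$ be the sum of the increments of $W$ at those steps $j\le t$ with $v_j\notin\Lambda$. The sum in the lemma equals $EU_n^2=E[U_nF]$.

Stop $U$ when its absolute value first reaches or exceeds $1$, or at time $n$. Call the stopped value $Z$. Then $|Z|\le2$, $EZ=0$ and $E[ZF]=EZ^2$.

Consider the distribution $\tilde p=(1+Z/3)\,p$. Its density martingale does not move at steps inside $\Lambda$. At those steps $\tilde p$ and $p$ therefore have the same conditional distributions.

Let $p^+$ be $p$ conditioned on plus spins outside $\Lambda$. Sample $x$ from $\tilde p$ and $y$ from $p^+$, one site at a time in the given order. We can keep $x\le y$ throughout. Outside $\Lambda$ this is automatic. Inside $\Lambda$ it follows from (A), because $y$ has the larger past and is also conditioned on plus spins at the remaining sites outside $\Lambda$.

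Consequently $E[ZF]/3=E_{\tilde p}F\le m_\Lambda$. Thus $EZ^2\le3m_\Lambda$ and $P(|Z|\ge1)\le3m_\Lambda$. We have $U_n=Z$ unless $|Z|\ge1$. Hölder's inequality gives

$$E[U_nF]\le3m_\Lambda+\|U_n-Z\|_2\,\|F\|_4\,(3m_\Lambda)^{1/4}.$$

Now use $\|U_n-Z\|_2\le1$, (11) and (12). □

### 6.3. Stability of Conditional Covariances

The next lemma says that variables which hardly change the prediction of $x_v$ also hardly change its covariance with $F$.

**LEMMA 3** *Let $T\subseteq T'$, $v\notin T'$ and $|T'\setminus T|\le9r^4$. Fix $x_T$ and put*

$$\hat e=\mathrm{Cov}_T(F,x_v),\qquad e=\mathrm{Cov}_{T'}(F,x_v),\qquad\varepsilon=\mathrm{Var}_T(E_{T'}x_v).$$

*Then*

$$E_T(e-\hat e)^2\le C\left(\varepsilon\log r+\sqrt\varepsilon\,E_Te+r^{-6}\right).$$

**Proof:** Let $\mu$ be any pinning, and let a tilde denote centering under $\mu$. Expanding the product shows that

$$\kappa:=E_\mu[\tilde F\tilde x_v\tilde x_u]=\tfrac12\mathbf E_\mu[(\sigma_v-\sigma'_v)(\sigma_u-\sigma'_u)\,\Xi],\qquad\Xi=\tilde F(\sigma)+\tilde F(\sigma').$$

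Since $F$ is linear, $\Xi$ depends only on $\sigma+\sigma'$. Averaging over the cluster signs gives $\kappa=2\mathbf E_\mu[1_{u\leftrightarrow v}\,\Xi]$. Truncate $\Xi$ at $C\sqrt{\log r}$, and use (7) and (11). This yields

$$|\kappa|\le C\sqrt{\log r}\;\mathrm{Cov}_\mu(x_v,x_u)+r^{-5}. \tag{13}$$

Pin the sites $u$ of $T'\setminus T$ one at a time, and let $\mu$ be the current pinning. By (4), one step changes the covariance of $F$ and $x_v$ by

$$\kappa\eta-\mathrm{Cov}_\mu(x_v,x_u)\,\mathrm{Cov}_\mu(F,x_u)\,\eta^2.$$

Summing, we obtain $e-\hat e=M-A$. Here $M$ is the sum of the martingale differences $\kappa\eta$, and $A\ge0$ by (A).

The increments of the conditional mean of $x_v$ are $\mathrm{Cov}_\mu(x_v,x_u)\eta$. Their second moments sum to $\varepsilon$. So (13) gives

$$E_TM^2\le C\varepsilon\log r+Cr^{-6}.$$

Moreover, $E_TA=\mathrm{Cov}_T(E_{T'}x_v,E_{T'}F)\le\sqrt\varepsilon$ by (10). In particular, $\hat e\le E_Te+\sqrt\varepsilon$.

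Since $e\ge0$, we have $A\le\hat e+M$. Hence $A^2\le\hat eA+(A^2+M^2)/2$, and therefore

$$E_TA^2\le2\hat e\sqrt\varepsilon+E_TM^2.$$

Combining these bounds proves the lemma. □

### 6.4. A Central Limit Theorem

**THEOREM 4 (CENTRAL LIMIT THEOREM)** *Consider a sequence of tori, temperatures, tree factorizations of depth $k$ and boxes satisfying (8). Suppose that*

$$K\to\infty,\qquad k\,r^{-1/4}\log r\to0,\qquad(\log r)\sum_{t:\,v_t\in\Lambda}\varepsilon_t\to0.$$

*Then $F$ converges in distribution to a standard normal variable.*

**Proof:** Fix a real $\theta$ and put $\varphi_t=Ee^{i\theta W_t}$. Taylor's formula and the bound $C\delta$ on the increments give

$$\left|\varphi_t-e^{-\theta^2Eh_t^2/2}\varphi_{t-1}\right|\le\tfrac{\theta^2}{2}\left|\mathrm{Cov}(e^{i\theta W_{t-1}},h_t^2)\right|+C_\theta\,\delta\,Eh_t^2.$$

We have $\sum_tEh_t^2=1$ and $\delta\to0$. To prove $\varphi_n\to e^{-\theta^2/2}$, it therefore suffices to show that the covariances have sum $o(1)$ in absolute value. Lemma 2 handles the steps outside $\Lambda$. All remaining sums run over $v_t\in\Lambda$.

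Let $T_0$ be the set of predecessors of $v_t$ outside $\Lambda$. Let $\mathcal Q_t$ be the information obtained by revealing $x_{T_0}$ and then running the decision tree of $q_t$. Each atom of $\mathcal Q_t$ is a pinning of predecessors, and it leaves at most $9r^4$ of them unpinned.

Define $\hat a_t,\hat e_t,\hat h_t$ like $a_t,e_t,h_t$, with $\mathcal Q_t$ in place of $\mathcal F_{t-1}$. Since $b_t$ is $\mathcal Q_t$-measurable, $E(a_t-\hat a_t)^2\le\varepsilon_t$. Lemma 3, the Cauchy–Schwarz inequality and $\sum Ee_t^2\le1$ give

$$\sum E(e_t-\hat e_t)^2\le C\Big((\log r)\sum\varepsilon_t+\big(\sum\varepsilon_t\big)^{1/2}+r^{-2}\Big)\to0.$$

By (A) and (10), $|h_t-\hat h_t|\le C|e_t-\hat e_t|+C|a_t-\hat a_t|$. It follows that

$$\sum E|h_t^2-\hat h_t^2|\to0,\qquad\sum E\hat h_t^2\le1+o(1). \tag{14}$$

It remains to show that $\mathcal Q_t$ carries almost no information about $e^{i\theta W_{t-1}}$. We use a comparison going back to Newman (1980). Let $g$ be $\cos(\theta W_{t-1})$ or $\sin(\theta W_{t-1})$. The function $W_{t-1}$ is increasing in $x$, and hence so are $|\theta|W_{t-1}\pm g$.

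Compare an arbitrary value of $x_{T_0}$ with the all-plus value. Since $|E_{T_0}W_{t-1}|=|E_{T_0}F|\le m_\Lambda$, property (A) gives

$$|E_{T_0}g-Eg|\le4|\theta|m_\Lambda.$$

For every set $T$ of predecessors and every further predecessor $u$, (A) also gives

$$|\mathrm{Cov}_T(g,x_u)|\le|\theta|\,\mathrm{Cov}_T(W_{t-1},x_u)=|\theta|\,\mathrm{Cov}_T(F,x_u)\le|\theta|\delta.$$

By (4), each variable read by the tree changes the conditional mean of $g$ by at most $C|\theta|\delta$. The tree reads at most $k$ variables. By Azuma's inequality, outside an event of probability $r^{-5}$,

$$\left|E[e^{i\theta W_{t-1}}\mid\mathcal Q_t]-\varphi_{t-1}\right|\le C|\theta|\left(m_\Lambda+\delta\sqrt{k\log r}\right)=o(1).$$

This bound is uniform in $t$. Since $\hat h_t^2$ is bounded and $\mathcal Q_t$-measurable,

$$\sum\left|\mathrm{Cov}(e^{i\theta W_{t-1}},\hat h_t^2)\right|\le o(1)\sum E\hat h_t^2+C|\Lambda|r^{-5}\to0.$$

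Together with (14), this proves the theorem. □

**Proof of Theorem 2:** A standard normal limit would imply $\liminf Ee^{\lambda F}\ge e^{\lambda^2/2}$ by Fatou's lemma. For $\lambda>4C_1$ this contradicts Lemma 1. So no sequence satisfies the assumptions of Theorem 4.

Hence there is an absolute integer $K$ such that, under (8),

$$k\,r^{-1/4}\log r\le\frac1K\quad\Longrightarrow\quad\sum_{t:\,v_t\in B_{Kr}(z)}\varepsilon_t\ge\frac1{K\log r}.$$

Otherwise one counterexample for each $K$ would form such a sequence.

Take $r=\lceil C_2(k\log k)^4\rceil$ with $C_2$ large. Then $r\ge K$ and the premise holds. The other conditions in (8) follow from the assumptions of Theorem 2 if $c$ is small. Sum over all $n$ centers $z$. Each step is counted $(2Kr+1)^2$ times, so

$$\sum_{t=1}^n\varepsilon_t\ge\frac{cn}{r^2\log r}\ge\frac{cn}{k^8\log^9k}. \tag{15}$$

Now apply (5). □

## 7. The Upper Bound

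In this section $\beta=\beta_c$. Let $S$ contain each site independently with probability $\rho\in(0,1]$. Draw $x$ from $p$ independently of $S$, and put

$$\mu=p(\cdot\mid x_S),\qquad\xi=\rho^{-4/7}.$$

The symbol $E$ now averages over both $S$ and $x$.

**THEOREM 5 (SCREENING)** *Let $v\in V$ and $T=S\setminus\{v\}$. For every integer $R$ with $0\le R\le L/3$,*

$$E\left(E_Tx_v-E_{T\cap B_R(v)}x_v\right)^2\le C\,\xi^{-1/4}\exp\left(-c(R/\xi)^{1/7}\right).$$

Related decay theorems are known for a constant field (Camia, Jiang and Newman 2020) and for independent random fields (Ding and Xia 2021; Aizenman, Harel and Peled 2020; Ding, Huang and Xia 2023). We take from the latter the general plan of bounding annulus crossings by disagreement clusters. In our setting the pinned values come from the critical model itself and are strongly dependent.

### 7.1. Mixing under Arbitrary Pinning

**LEMMA 4** *Let $r\ge1$ and fix arbitrary pins in $B_{2r}$. The conditional distributions of $x_{B_r}$ under any two configurations outside $B_{2r}$ differ pointwise by at most a constant factor. The constant does not depend on $r$ or on the pins.*

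**Proof:** Let $\zeta$ be a configuration on $B_r$ and $\tau$ a configuration outside $B_{2r}$. Let $Z(\zeta,\tau)$ be the partition function of the annulus between them, including its pins and all edges that meet it. Define

$$I(\zeta,\tau)=\log\frac{Z(\zeta,\tau)\,Z(-,-)}{Z(\zeta,-)\,Z(-,\tau)}.$$

Summing out variables preserves log-supermodularity (Karlin and Rinott 1980). So $I$ is increasing in both arguments, and $0\le I\le I(+,+)=:4J$.

Contract $B_r$ to one spin $y_1$ and the outside of $B_{2r}$ to one spin $y_2$. Their joint weight has the form $\exp(Jy_1y_2+g_1y_1+g_2y_2)$, up to a constant. Add fields that cancel $g_1$ and $g_2$. The covariance of the two spins is then $\tanh J$.

By (B), this is at most their correlation with all fields and pins removed. That correlation is an FK crossing probability of the annulus, which is at most $1-c$ by (C). Hence $J\le C$.

The law of $\zeta$ given $\tau$ is its law given minus spins outside, reweighted by $e^{I(\zeta,\tau)}$. The lemma follows. □

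We apply the lemma to both copies. Consider a nonnegative function of $\sigma$, $\sigma'$ and the coins in $B_r$. Its expectation changes by at most a constant factor under each of these operations:

- conditioning on events outside $B_{2r}$;
- changing the pins outside $B_{2r}$;
- replacing the torus by the critical state on $\mathbb Z^2$.

### 7.2. Good Blocks

Let $\ell$ be a positive multiple of $6$ with $100\ell\le L$. Let $\mathcal C_z$ be the event that a positive open circuit surrounds $z$ in the annulus $\ell\le|u-z|\le2\ell$. Put

$$X_z=\ell^{-15/8}\;1_{\mathcal C_z}\;\#\{u\in B_\ell(z):u\overset{+}{\leftrightarrow}\partial B_{2\ell}(z)\}.$$

This variable is increasing and depends only on $B_{2\ell}(z)$. All sites that it counts are connected to the circuit.

**LEMMA 5** *There are constants $H$ and $c_1>0$ such that $Y_z=\min(X_z,H)$ satisfies $\mathbf E_pY_z\ge2c_1$.*

**Proof:** Put $\pi(r)=\mathbf P_p(0\leftrightarrow\partial B_r)$ for $1\le r\le3\ell$. Conditioning on $\sigma=+1$ and $\sigma'=-1$ on $\partial B_r$ increases the probability of a positive connection. Under this conditioning, the clusters that avoid $\partial B_r$ still have fair signs. So the conditional connection probability is half the mean of $\sigma_0-\sigma'_0$, which is $m(r-1)$. Thus $\pi(r)\le2m(r-1)$.

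For $|w|=5r$, (C), (7) and Lemma 4 give $cr^{-1/4}\le G(0,w)\le C\pi(r)^2$. Hence

$$cr^{-1/8}\le\pi(r)\le Cr^{-1/8}.$$

Another application of Lemma 4 gives

$$\pi(2\ell)\le C\,\pi(\ell/3)\,\mathbf P_p(B_\ell\leftrightarrow\partial B_{2\ell}).$$

So the annulus has a positive crossing with probability at least $c$. Such a crossing traverses one of four $\ell\times4\ell$ rectangles in the short direction.

Transfer this estimate to $\mathbb Z^2$ by Lemma 4. There the positive open edges form an invariant, positively associated percolation. By (D) and positive association, all four rectangles are crossed in the long direction with probability at least $c$. These crossings contain a circuit. Transferring back gives $\mathbf P_p(\mathcal C_z)\ge c$.

Positive association now yields

$$\mathbf E_pX_z\ge c\,\ell^{-15/8}\ell^2\pi(3\ell)\ge c.$$

The counted sites lie in one cluster. So (3) and (7) give

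$$\mathbf E_pX_z^2\le\ell^{-15/4}\sum_{u,w\in B_\ell(z)}G(u,w)\le C.$$

Finally use $\min(X,H)\ge X-X^2/H$ with $H$ large. □

Let $\mu_z=p(\cdot\mid x_{S\cap B_{4\ell}(z)})$. Call $z$ *good* if $\mathbf E_{\mu_z}Y_z\ge c_1$, and *bad* otherwise. By Lemma 4, a good $z$ satisfies $\mathbf E_\mu Y_z\ge c$.

**LEMMA 6** *Suppose that $\rho\ell^{7/4}\le\alpha\le1/2$. Any $j$ sites at mutual distances greater than $12\ell$ are all bad with probability at most $(C\sqrt\alpha)^j$.*

**Proof:** Generate $S\cap B_{4\ell}(z)$ by a Poisson number of independent uniform draws from the box, ignoring repetitions. The mean number of draws is

$$-|B_{4\ell}|\log(1-\rho)\le C\alpha\ell^{1/4}.$$

Let $\nu$ be the current pinning, and let tildes denote centering under $\nu$. By (4), pinning a new site $u$ multiplies the law of $\sigma$ by $1+\eta\tilde\sigma_u$. It multiplies the law of $\sigma'$ by $1+\eta\tilde\sigma'_u$. So the mean of $Y_z$ changes by

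$$\eta\,\mathbf E_\nu[Y_z(\tilde\sigma_u+\tilde\sigma'_u)]+\eta^2\,\mathbf E_\nu[Y_z\tilde\sigma_u\tilde\sigma'_u]. \tag{16}$$

Let $u$ range over $B_{4\ell}(z)$. By (3), the Gram matrix of the variables $\tilde\sigma_u$ has nonnegative entries and row sums at most $C\ell^{7/4}$. The Gram matrix of the variables $\tilde\sigma_u\tilde\sigma'_u$ has the squared entries, and row sums at most $C\ell^{3/2}$. These row sums bound the operator norms. Since $Y_z\le H$, it follows that

$$\sum_u\mathbf E_\nu[Y_z(\tilde\sigma_u+\tilde\sigma'_u)]^2\le C\ell^{7/4},\qquad\sum_u\mathbf E_\nu[Y_z\tilde\sigma_u\tilde\sigma'_u]^2\le C\ell^{3/2}.$$

Now average over the uniform site $u$ and its pinned value. The first term of (16) has mean zero and variance at most $C\ell^{-1/4}$. The second has mean absolute value at most $C(\ell^{3/2}/\ell^2)^{1/2}=C\ell^{-1/4}$. Summing over the draws gives

$$E\left|\mathbf E_{\mu_z}Y_z-\mathbf E_pY_z\right|\le C\sqrt\alpha+C\alpha.$$

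Lemma 5 and Markov's inequality prove the case $j=1$.

Whether $z$ is bad depends only on $S$ and $x$ in $B_{4\ell}(z)$. By Lemma 4, conditioning on both of them outside $B_{8\ell}(z)$ costs only a constant factor. Induction on $j$ completes the proof. □

### 7.3. Decay of Crossing Probabilities

Define

$$\psi(r)=E\,\mathbf P_\mu(B_r\leftrightarrow\partial B_{2r}).$$

**LEMMA 7** *There is a constant $K_1\ge400$ with the following property. If $K_1\xi\le R\le L/3$, then some integer $r\in[R/400,R/4]$ satisfies*

$$\psi(r)\le\exp\left(-c(R/\xi)^{1/7}\right).$$

**Proof:** The proof has three steps.

*Step 1: a recursion.* A path from $B_{100r}$ to $\partial B_{200r}$ meets both $\partial B_{120r}$ and $\partial B_{180r}$. Cover each of these two sets by a bounded number of boxes of radius $r$ centered on it. The path implies, for some centers $z_1,z_2$ at distance at least $60r$, both events

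$$\mathcal A_i=\{B_r(z_i)\leftrightarrow\partial B_{2r}(z_i)\},\qquad i=1,2.$$

Let $g_i$ be the probability of $\mathcal A_i$ when only the pins in $B_{4r}(z_i)$ are kept. Lemma 4 gives $\mathbf P_\mu(\mathcal A_1\cap\mathcal A_2)\le Cg_1g_2$ and $Eg_i\le C\psi(r)$. Lemma 4 for $x$, together with the independence of $S$ on disjoint sets, gives $E[g_1g_2]\le C\,Eg_1\,Eg_2$. Hence, for $400r\le L/3$,

$$\psi(100r)\le C_3\,\psi(r)^2, \tag{17}$$

where $C_3\ge1$ is a constant. Put $\epsilon=1/(eC_3)$.

*Step 2: a bound on the total covariance.* The estimator $\rho^{-1}\sum_{u\in S}x_u$ predicts $\sum_{u\in V}x_u$ with mean square error at most $n/\rho$. The conditional mean does at least as well. Thus $E\,\mathrm{Var}_\mu(\sum_ux_u)\le n/\rho$. By (7) and translation invariance,

$$\sum_{w\in V}E\,\mathbf P_\mu(0\leftrightarrow w)\le\frac1{2\rho}. \tag{18}$$

*Step 3: a first scale with few crossings.* Let $\alpha$ be a small constant, fixed below. Let $\ell$ be the largest positive multiple of $6$ with $\rho\ell^{7/4}\le\alpha$. If there is none, put $\ell=1$. In both cases $c\xi\le\ell\le C\xi$ and $1/\rho\le C\ell^{7/4}$.

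We claim that there is a constant $K_0\ge100$ such that, for $K_0\ell\le r\le L/30$,

$$\psi(r)>\epsilon\quad\Longrightarrow\quad\sum_{r/4\le|w|\le4r}E\,\mathbf P_\mu(0\leftrightarrow w)\ge c\,\ell^{7/4}. \tag{19}$$

A crossing from $B_r$ to $\partial B_{2r}$ contains crossings of both annuli

$$A_1=\{r\le|u|\le4r/3\},\qquad A_2=\{5r/3\le|u|\le2r\}.$$

If $\ell=1$, it thus supplies $cr^2$ connected pairs in $A_1\times A_2$. Translation invariance then gives (19).

Otherwise, divide the plane into cells $z+[0,\ell)^2$ with $z\in\ell\mathbb Z^2$. Call a cell good or bad according to its corner $z$. Each of the two crossings visits all cells of some self-avoiding walk of $j=\lfloor r/(4\ell)\rfloor$ cells.

There are at most $C(r/\ell)^24^j$ such walks in $B_{3r}$. Any set of at least $j/2$ cells contains $cj$ cells whose corners are more than $12\ell$ apart. By Lemma 6, the probability that some walk has at least half of its cells bad is at most

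$$C(r/\ell)^2\,8^j\,(C\sqrt\alpha)^{cj}.$$

Fix $\alpha$ so small that this is at most $C(r/\ell)^2e^{-j}$. Then fix $K_0$ so that it is at most $\epsilon/2$ whenever $r\ge K_0\ell$.

Consider pairs $(z,z')$ of good corners whose cells meet $A_1$ and $A_2$, respectively. Outside the exceptional event, every crossing joins $B_\ell(z)$ to $B_\ell(z')$ for at least $j^2/4$ such pairs. If $\psi(r)>\epsilon$, we conclude that

$$E\sum_{(z,z')\text{ good}}\mathbf P_\mu\big(B_\ell(z)\leftrightarrow B_\ell(z')\big)\ge c\,(r/\ell)^2. \tag{20}$$

A positive path from $B_\ell(z)$ to $B_\ell(z')$ meets the circuits around $z$ and $z'$ whenever they exist. It then joins every site counted by $X_z$ to every site counted by $X_{z'}$. For a good pair, positive association and the symmetry between the copies give

$$\begin{aligned}\sum_{u\in B_\ell(z)}\ \sum_{w\in B_\ell(z')}\mathbf P_\mu(u\leftrightarrow w)&\ge\ell^{15/4}\,\mathbf E_\mu Y_z\;\mathbf E_\mu Y_{z'}\;\mathbf P_\mu\big(B_\ell(z)\overset{+}{\leftrightarrow}B_\ell(z')\big)\\&\ge c\,\ell^{15/4}\,\mathbf P_\mu\big(B_\ell(z)\leftrightarrow B_\ell(z')\big).\end{aligned}$$

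Each site lies in at most nine of the boxes $B_\ell(z)$. All pairs $(u,w)$ that occur satisfy $u\in B_{3r}$ and $r/4\le|u-w|\le4r$. By (20), the expected number of connected pairs of this kind is at least $cr^2\ell^{7/4}$. Dividing by $|B_{3r}|$ proves (19).

For the scales $r=20^iK_0\ell$, the ranges of $w$ in (19) are disjoint. By (18), only a bounded number of these scales can have $\psi(r)>\epsilon$. So, if $K_1$ is large enough, there is $r_0\le C\xi\le R/4$ with $\psi(r_0)\le\epsilon$.

Iterating (17) gives $\psi(100^ir_0)\le\exp(-2^i)$. Take the largest $r=100^ir_0$ with $r\le R/4$. Since $\log2/\log100>1/7$, the lemma follows. □

### 7.4. Proofs of Theorems 5 and 3

**Proof of Theorem 5:** First let $R\ge K_1\xi$. Take $r$ from Lemma 7, and center all boxes at $v$. By (6) it suffices to bound $E(a^+-a^-)^2$.

Let $g$ be the mean of $x_v$ given the pins in $B_{r-1}$ and the spins on $\partial B_r$. As a function of these spins, $g$ has oscillation at most $2m(r-1)\le C\xi^{-1/8}$.

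Take two copies with the pins of $T\cap B_R$. Condition on $\sigma=+1$ and $\sigma'=-1$ outside $B_R$. Then $a^+-a^-$ is the mean of $g(\sigma)-g(\sigma')$.

Clusters contained in $B_R$ still have fair signs. On the event $B_r\not\leftrightarrow\partial B_{2r}$, reverse the signs of all clusters that meet $B_r$. This preserves the measure and exchanges $g(\sigma)$ with $g(\sigma')$. So this event contributes zero to the mean. Since $4r\le R$, Lemma 4 gives

$$a^+-a^-\le C\xi^{-1/8}\,\mathbf P_{p(\cdot\mid x_T)}(B_r\leftrightarrow\partial B_{2r}).$$

The crossing event does not depend on the spins at $v$. Pinning $v$ changes the law of the other spins by at most a constant factor. We may therefore replace $p(\cdot\mid x_T)$ by $\mu$. Squaring and averaging gives the bound $C\xi^{-1/4}\psi(r)$, and Lemma 7 applies.

Now let $R<K_1\xi$. The left side of the theorem is at most $E(E_Tx_v)^2$, so it suffices to bound this by $C\xi^{-1/4}$. Pin the sites of $T\cap B_d(v)$ one at a time. By (3) and (4),

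$$E\big(E_{T\cap B_d(v)}x_v\big)^2\le\frac\rho\gamma\sum_{u\in B_d(v)}G(u,v)^2\le C\rho\,d^{3/2}.$$

For $d=\lfloor\xi\rfloor$ this is at most $C\xi^{-1/4}$. If $\xi\le L/3$, then by (6) the remaining pins change the mean by at most $2m(d)\le C\xi^{-1/8}$. If $\xi>L/3$, sum over the whole torus instead and use $\rho L^{3/2}\le C\xi^{-1/4}$. □

**Proof of Theorem 3:** Order the sites by independent uniform labels in $[0,1]$. Given that $v$ has label $\rho$, its predecessors form a set $T$ as in Theorem 5.

Put $R_0=\frac15\sqrt{k/\rho}$. The expected number of predecessors within distance $R_0$ is at most $8\rho R_0^2<k/2$. By Chernoff's bound, all of them belong to the conditioning set of $v$, except with probability $e^{-ck}$.

Suppose that they do. If $R_0\ge L/2$, the factor of $v$ is exact. Otherwise its squared error is bounded by that of conditioning on $T\cap B_R(v)$, where $R=\lfloor R_0/2\rfloor$. We have

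$$\xi^{-1/4}=\rho^{1/7},\qquad R/\xi\ge\tfrac1{10}\big(k\rho^{1/7}\big)^{1/2}-1.$$

By Theorem 5, the expected contribution of $v$ to $\sum_t\varepsilon_t$ is at most

$$4e^{-ck}+C\int_0^1\rho^{1/7}\exp\left(-c\,(k\rho^{1/7})^{1/14}\right)d\rho.$$

The substitution $y=k\rho^{1/7}$ bounds the integral by

$$7k^{-8}\int_0^\infty y^7e^{-cy^{1/14}}\,dy\le Ck^{-8}.$$

Sum over $v$ and apply (5). □

## 8. The Population Size

FDA estimates its tables from a finite population. We consider one ideal generation, in which the selected points are $N$ independent samples from $p_\beta$. The tables are filled with frequencies after adding one to each count. Let $N^*(\beta)$ be the least $N$ for which some ordering and some conditioning sets give expected error at most $1$.

**THEOREM 6** *Let $n$ be large. For fixed $\beta>0$ with $\beta\ne\beta_c$ we have $N^*(\beta)\le n^{C_\beta}$. At the critical temperature,*

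$$\exp\left(c\,n^{1/8}(\log n)^{-9/8}\right)\le N^*(\beta_c)\le\exp\left(C\,n^{1/8}\right).$$

*Moreover, every tree factorization of $p_{\beta_c}$ with error at most $1$, whatever its depth, contains a tree with at least $\exp(c\,n^{1/8}(\log n)^{-9/8})$ leaves.*

**Proof:** A binomial variable $X$ with parameters $j$ and $\pi$ satisfies $\pi E[1/(X+1)]\le1/(j+1)$. It follows that a table row estimated from $j$ observations has expected $\chi^2$ divergence at most $1/(j+1)$. The same bound holds for its expected $KL$ divergence.

Apply the binomial inequality again, now to the number of observations of each row. Estimation then adds at most $n2^k/(N+1)$ to the error of a factorization of order $k$. Theorems 1 and 3 give the upper bounds.

Next take a tree factorization of $p_{\beta_c}$ with error at most $1$ and at most $N'$ leaves per tree. By (5), $\sum_t\varepsilon_t\le2$. Choose $k=\lfloor c'n^{1/8}(\log n)^{-9/8}\rfloor$, with $c'$ so small that the right side of (15) is at least $3$.

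We may assume that no tree reads a variable twice. By (A), each leaf of depth greater than $k$ is then reached with probability at most $e^{-ck}$. Cutting all trees at depth $k$ therefore increases $\sum_t\varepsilon_t$ by at most $4nN'e^{-ck}$. By (15) the increase is at least $1$, so $N'\ge e^{ck}/(4n)$.

Finally, a table estimated from $N$ points is uniform on all unobserved rows. It can be written as a decision tree with at most $nN+1$ leaves: read the conditioning variables in order, and stop when no observed point matches. This gives the lower bound on $N^*(\beta_c)$. □

## 9. Conclusion

For the Ising ferromagnet on the torus, factorizations of polynomial size approximate the Boltzmann distribution at every fixed temperature except the critical one. At the critical temperature the best error with $k$ conditioning variables is $n/k^8$, up to a factor $O(\log^9k)$, in the range of Theorem 2. A random ordering with nearest predecessors attains this rate. Within that range, learning the structure or using decision trees of the same depth can gain at most this logarithmic factor.

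The lower bound concerns the representation of the distribution by tables or decision trees, with error $KL(p\|q)$. It does not bound the cost of maximizing $f$, which is trivial, or of sampling by other methods (Randall and Wilson 1999).

Three questions remain open. The first is whether the logarithmic gap can be closed. The second is whether the lower bound also holds for total variation distance. The third is the order needed for frustrated couplings, where the correlation inequalities used here are not available.
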